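\documentclass[journal]{IEEEtran}
\usepackage{cite}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{remark}{Remark}
\newtheorem{assumption}{Assumption}
\newcommand{\cL}{\mathcal{L}}

\begin{document}

\title{Convergence of Linearly Combined Implicit Neural Representations: A Short Proof with One Monotone Function}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Several images can be stored as linear combinations of a few Implicit Neural Representation (INR) weight vectors. Sanjeet \textit{et al.} introduced this scheme and bounded the optimality gap of each image during training. This work gives a short, self-contained proof of their theorem, with the same rates and constants. The sign of one derivative controls all images at once, and the constants are then read off from the update rule. The argument applies equally to any number of networks and images. Two points of the original statement need care: its asymptotic gaps are upper bounds rather than exact limits, and its bound for the combined image requires a sign condition that enters only in its proof. Scalar examples show that neither clarification can be avoided and that all three bounds are attained.
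\end{abstract}

\begin{IEEEkeywords}
Implicit Neural Representation (INR), constrained training, gradient descent, Polyak--\L{}ojasiewicz (PL) condition.
\end{IEEEkeywords}

\section{Introduction}

An Implicit Neural Representation (INR) stores an image in the weights of a network that maps pixel coordinates to colors \cite{Sitzmann}. When the network is small, its weights form a compressed copy of the image \cite{Dupont}. Sanjeet \textit{et al.} \cite{Sanjeet} let many images share a few weight vectors, each image being decoded from its own linear combination of them. The images then compete for the same parameters. The main theorem of that paper \cite[Theorem~1]{Sanjeet} bounds the cost of this competition for two networks and three images.

The analysis belongs to a classical line of work. Polyak \cite{Polyak} proved that gradient descent converges linearly under what is now called the PL condition, and Karimi \textit{et al.} \cite{Karimi} gave a concise modern account. Friedlander and Schmidt \cite[Lemma~2.1]{Friedlander} obtained a one-step estimate for gradients with additive errors. They assume strong convexity, but use it only through the PL inequality, and the PL version is written out by Polyak \textit{et al.} \cite[Sec.~2.1]{Stopping}. Recently, Cortild and Ketels \cite{Cortild} sharpened the error-free rate by means of a two-point inequality.

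The proof in \cite{Sanjeet}, which is the only proof of that theorem known to us, follows the route of \cite{Friedlander}. It inserts the update into the quadratic upper bound for smooth functions (the descent lemma), separates an error term, expands, and cancels a cross term by the choice of step-size. For the third image, it builds an artificial gradient iteration and repeats the argument. This work replaces these steps with the observation that one explicit function is nonincreasing along the segment joining two consecutive iterates. The observation does not depend on how the iterates were produced, so the third image is no harder than the other two.

Section~\ref{sec:method} recalls the training method, and Section~\ref{sec:conv} states and proves the theorem. Section~\ref{sec:bench}, which the proof does not use, tests the statement on exactly solvable examples and compares the proof with earlier ones. Section~\ref{sec:end} concludes.

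\section{Training Method}
\label{sec:method}

In the method of \cite{Sanjeet}, $N$ trainable vectors $\Theta=[\theta_1,\ldots,\theta_N]$ in $\mathbb{R}^P$ represent $M$ images. Image $i$ has weights $w_i$ and a differentiable loss $\cL_i$ with minimum value $\cL_i^\star$. The training loss is
\begin{equation}
\cL(\Theta)=\sum_{i=1}^M\gamma_i\cL_i(w_i),\qquad w_i=\sum_{j=1}^N\alpha_{ij}\theta_j,
\end{equation}
where the $\alpha_{ij}$ are fixed real numbers and the $\gamma_i>0$ sum to one. Write $g_i^{(t)}\triangleq\nabla\cL_i(w_i^{(t)})$. By the chain rule, gradient descent with step-size $\eta_j$ for $\theta_j$ reads
\begin{equation}\label{eq:update}
\theta_j^{(t+1)}=\theta_j^{(t)}-\eta_j\sum_{i=1}^M\gamma_i\alpha_{ij}\,g_i^{(t)}.
\end{equation}
The quantities to be bounded are the optimality gaps $\Delta_i^{(t)}\triangleq\cL_i(w_i^{(t)})-\cL_i^\star$.

\section{Convergence Analysis}
\label{sec:conv}

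We work under the two assumptions of \cite{Sanjeet}.\footnote{All references are to the arXiv version. Its displayed smoothness inequality omits the gradient symbols, but its proof uses smoothness in the usual sense stated here. We also correct the evident index misprints in its bound for $\cL_2$.}

\begin{assumption}[Smoothness]\label{as:smooth}
For each $i$ there is $\beta_i>0$ such that, for all $w,w'$,
\begin{equation}
\|\nabla\cL_i(w)-\nabla\cL_i(w')\|\le\beta_i\|w-w'\|.
\end{equation}
\end{assumption}

\begin{assumption}[PL Condition]\label{as:pl}
For each $i$ there is $\mu_i\in[0,\beta_i)$ such that, for all $w$,
\begin{equation}
\|\nabla\cL_i(w)\|^2\ge2\mu_i\big(\cL_i(w)-\cL_i^\star\big).
\end{equation}
\end{assumption}

The theorem concerns $N=2$ and $M=3$, with two primary images, $w_1=\theta_1$ and $w_2=\theta_2$, and a secondary image, $w_3=\alpha_{31}\theta_1+\alpha_{32}\theta_2$. For $i\in\{1,2,3\}$ and $j\in\{1,2\}$, put
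\begin{equation}
\begin{gathered}
q_i\triangleq1-\frac{\mu_i}{\beta_i},\qquad
a_j\triangleq\frac{\gamma_3\alpha_{3j}}{\gamma_j},\qquad
b_j\triangleq\frac{\beta_3\alpha_{3j}}{\beta_j},\\
c\triangleq1-a_1b_1-a_2b_2.
\end{gathered}
\end{equation}

\begin{theorem}[Optimality Gaps of Linearly Combined INRs, after \cite{Sanjeet}]\label{th:main}
Let Assumptions~\ref{as:smooth} and~\ref{as:pl} hold, let $\eta_j=(\gamma_j\beta_j)^{-1}$, and suppose that $\|g_i^{(t)}\|^2\le G_i^2$ for all $i$ and $t$. Then
\begin{equation}\label{eq:bound}
\Delta_i^{(t)}\le q_i^t\,\Delta_i^{(0)}+\frac{D_i}{2\beta_i}\sum_{k=0}^{t-1}q_i^k,\qquad t\ge0,
\end{equation}
in each of the following cases.

\textbf{\textbullet\ Primary Images:} $i=j\in\{1,2\}$ and $D_j=a_j^2G_3^2$.

\textbf{\textbullet\ Secondary Image:} $i=3$ and
\begin{equation}\label{eq:D3}
\begin{aligned}
D_3={}&c^2G_3^2+b_1^2G_1^2+b_2^2G_2^2\\
&-2cb_1\varrho_{1,3}-2cb_2\varrho_{2,3}+2b_1b_2\varrho_{1,2},
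\end{aligned}
\end{equation}
provided that, for all $t$ and $j\in\{1,2\}$,
\begin{gather}
\langle g_j^{(t)},g_3^{(t)}\rangle\ge\varrho_{j,3},\qquad
\langle g_1^{(t)},g_2^{(t)}\rangle\le\varrho_{1,2},\label{eq:rho}\\
cb_1\ge0,\qquad cb_2\ge0,\qquad b_1b_2\ge0.\label{eq:sign}
\end{gather}

In both cases, if $\mu_i>0$, the asymptotic gap satisfies $\limsup_{t\to\infty}\Delta_i^{(t)}\le D_i/(2\mu_i)$.
\end{theorem}

\begin{proof}
Fix $t$, and write $g_i=g_i^{(t)}$ and $d_i=w_i^{(t+1)}-w_i^{(t)}$.

\textbf{The Monotone Function:} For any image $i$ and $s\in[0,1]$, let
\begin{equation}\label{eq:phi}
\phi(s)=\cL_i(w_i^{(t)}+sd_i)-\cL_i^\star-\frac{\|g_i+s\beta_id_i\|^2}{2\beta_i}.
\end{equation}
By the Cauchy--Schwarz inequality and Assumption~\ref{as:smooth},
\begin{equation}\label{eq:deriv}
\phi'(s)=\big\langle\nabla\cL_i(w_i^{(t)}+sd_i)-g_i,\,d_i\big\rangle-s\beta_i\|d_i\|^2\le0.
\end{equation}
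Hence $\phi(1)\le\phi(0)\le q_i\Delta_i^{(t)}$, where the second inequality is Assumption~\ref{as:pl}. That is,
\begin{equation}\label{eq:step}
\Delta_i^{(t+1)}\le q_i\Delta_i^{(t)}+\frac{\|g_i+\beta_id_i\|^2}{2\beta_i}.
\end{equation}

\textbf{The Constants:} The update \eqref{eq:update} says that $\beta_jd_j=-g_j-a_jg_3$ for $j\in\{1,2\}$, and the definition of $w_3$ gives $\beta_3d_3=b_1\beta_1d_1+b_2\beta_2d_2$. Therefore
\begin{equation}\label{eq:res}
\begin{aligned}
g_j+\beta_jd_j&=-a_jg_3,\\
g_3+\beta_3d_3&=cg_3-b_1g_1-b_2g_2.
\end{aligned}
\end{equation}
The squared norm of the first vector is at most $D_j$. That of the second has six terms, each at most the matching term of \eqref{eq:D3} by the gradient bounds, \eqref{eq:rho}, and \eqref{eq:sign}. Thus $\Delta_i^{(t+1)}\le q_i\Delta_i^{(t)}+D_i/(2\beta_i)$, and \eqref{eq:bound} follows by induction because $q_i>0$. If $\mu_i>0$, then $q_i<1$ and the right side of \eqref{eq:bound} tends to $D_i/(2\mu_i)$.
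\end{proof}

\begin{remark}[Relation to the Original Statement]\label{rem:orig}
In the notation of \cite{Sanjeet}, $D_j=\delta_{j,3}/\gamma_j^2$ and $D_3=\delta_{1,2,3}$, so \eqref{eq:bound} consists of exactly the three bounds given there. The wording differs in two places. First, \cite{Sanjeet} writes $\lim_t\Delta_i^{(t)}=D_i/(2\mu_i)$, whereas what it computes is the limit of the upper bound. Second, \eqref{eq:sign} is absent from the original statement. The original proof, however, assumes $c\ge0$ explicitly and treats $\alpha_{31},\alpha_{32}$ as nonnegative, and these conditions imply \eqref{eq:sign}. Section~\ref{sec:needed} shows that the statement is false if either change is undone.
\end{remark}

\begin{remark}[Arbitrary Signs, Step-Sizes, and Numbers of Images]\label{rem:general}
The derivation of \eqref{eq:step} does not use the update rule. For any $N$, $M$, $\alpha_{ij}$, and $\eta_j$, rule \eqref{eq:update} replaces \eqref{eq:res} by $g_i+\beta_id_i=\sum_kK_{ik}g_k$, where
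\begin{equation}
K_{ik}=\mathbf{1}_{\{i=k\}}-\beta_i\gamma_k\sum_{j=1}^N\eta_j\alpha_{ij}\alpha_{kj}.
\end{equation}
So \eqref{eq:bound} holds with $D_i=\sum_{k,l}K_{ik}K_{il}R^{i}_{kl}$, where $R^{i}_{kl}$ bounds $\langle g_k^{(t)},g_l^{(t)}\rangle$ for all $t$, from above if $K_{ik}K_{il}\ge0$ and from below otherwise. In particular, when a product in \eqref{eq:sign} is negative, Theorem~\ref{th:main} holds with the same $D_3$ once the corresponding inequality in \eqref{eq:rho} is reversed. This also supplies the extension to general $N$ and $M$ that \cite{Sanjeet} mentions without details.
\end{remark}

\section{Benchmarking}
\label{sec:bench}

The following examples have scalar weights and quadratic losses, so their iterates can be computed exactly.

\subsection{An Example Attaining All Three Bounds}
Take any parameters with $0<\mu_i<\beta_i$. Let $(v_1,v_2,v_3)=(-a_1,-a_2,1)$ and
\begin{equation}
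\cL_i(w)=\frac{(v_i+\mu_iw)^2}{2\mu_i},\qquad\theta_1^{(0)}=\theta_2^{(0)}=0.
\end{equation}
Both assumptions hold. Since $v_j+a_jv_3=0$, the weights never move, so $g_i^{(t)}=v_i$ and $\Delta_i^{(t)}=v_i^2/(2\mu_i)$. With $G_i=|v_i|$ and $\varrho_{k,l}=v_kv_l$, we get $D_j=v_j^2$ and $D_3=(c+a_1b_1+a_2b_2)^2=v_3^2$. Hence \eqref{eq:bound} is an equality for every $i$ and $t$, and the asymptotic gaps of \cite{Sanjeet} are exact in the worst case. A similar quadratic, with a constant gradient error, is used for a single loss in \cite[Remark~2.1]{Stopping}.

\subsection{Necessity of the Two Clarifications}
\label{sec:needed}
Let $\cL_i(w)=w^2/2$ and $\mu_i=7/8$ for all $i$. Take $(\beta_1,\beta_2,\beta_3)=(2,2,1)$, $\alpha_{31}=\alpha_{32}=1/2$, $\gamma_1=\gamma_2=\gamma$, and $\theta_1^{(0)}=\theta_2^{(0)}=1$. Then $b_1=b_2=1/4$ and
\begin{equation}
w_1^{(t)}=w_2^{(t)}=w_3^{(t)}=\Big(1-\frac1{4\gamma}\Big)^t.
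\end{equation}
For $1/8<\gamma<1/2$, all gaps tend to zero. The best gradient constants are $G_i=1$, $\varrho_{1,3}=\varrho_{2,3}=0$, and $\varrho_{1,2}=1$, which give $D_3=c^2+1/4$.

For $\gamma=1/3$, we have $a_j=1/2$ and $c=3/4$. Every hypothesis of Theorem~\ref{th:main} holds and every $D_i$ is positive. Thus $\lim_t\Delta_i^{(t)}=0\ne D_i/(2\mu_i)$ for all three images.

For $\gamma=1/7$, we have $a_j=5/2$ and $c=-1/4$, and only \eqref{eq:sign} fails. Here $\Delta_3^{(1)}=9/32$, while the right side of \eqref{eq:bound} equals $1/16+5/32=7/32$.

In fact, \eqref{eq:sign} cannot be weakened at all. If one of its products is negative, loosening the corresponding constant in \eqref{eq:rho} sends $D_3$ to $-\infty$, although the gap is nonnegative.

\subsection{Comparison with Existing Proofs}
Inequality \eqref{eq:step} is not new. If $g_i+\beta_id_i$ is viewed as the negative of a gradient error, it is the estimate of \cite[Lemma~2.1]{Friedlander} and \cite[Sec.~2.1]{Stopping}. Likewise, $\phi(1)\le\phi(0)$ is equivalent to the descent lemma, which appears in this completed-square form in the proof of \cite[Lemma~2.1]{Cortild}, and differentiation along a segment is the textbook way to prove that lemma \cite[Lemma~1.2.3]{Nesterov}. The contribution here is a more direct route from the assumptions to the theorem, with two savings.

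First, the arguments of \cite{Sanjeet,Friedlander,Stopping} all quote the descent lemma, substitute a perturbed gradient step, and rearrange the resulting quadratic expression. Placing the square inside $\phi$ reduces these three stages, including the proof of the quoted lemma, to the single line \eqref{eq:deriv}. No cross term has to be cancelled or absorbed.

Second, those arguments are formulated for a gradient iteration, and $w_3$ is not given as one. For this reason \cite{Sanjeet} introduces a step-size $\eta_3$, solves for the error that makes $w_3$ follow such an iteration, tunes $\eta_3$, and goes through the analysis again. Here the secondary image needs only the second line of \eqref{eq:res} and its squared norm. The whole proof has five displayed formulas and quotes no result from optimization, compared with about twenty displays in \cite{Sanjeet}.

\section{Conclusion and Future Work}
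\label{sec:end}
This work derived the convergence theorem for linearly combined INRs from one monotone function and the update rule. It also identified the exact sign condition behind the bound for the secondary image and showed that the asymptotic gaps are attained. No optimality is claimed for the factor $q_i$. For a single loss with exact gradients, it can be improved to $q_i^2$ \cite{Cortild}, and finding the best transient bound for coupled images is a natural next question.

\begin{thebibliography}{9}

\bibitem{Sitzmann} V. Sitzmann, J. N. P. Martel, A. W. Bergman, D. B. Lindell, and G. Wetzstein, ``Implicit neural representations with periodic activation functions,'' \textit{Advances in Neural Information Processing Systems}, vol. 33, pp. 7462--7473, 2020.

\bibitem{Dupont} E. Dupont, A. Goli\'nski, M. Alizadeh, Y. W. Teh, and A. Doucet, ``COIN: COmpression with Implicit Neural representations,'' arXiv:2103.03123, 2021.

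\bibitem{Sanjeet} S. Sanjeet, S. Hosseinalipour, J. Xiong, M. Fujita, and B. D. Sahoo, ``Breaking the barriers of one-to-one usage of implicit neural representation in image compression: A linear combination approach with performance guarantees,'' arXiv:2409.13117, 2024.

\bibitem{Polyak} B. T. Polyak, ``Gradient methods for the minimisation of functionals,'' \textit{USSR Computational Mathematics and Mathematical Physics}, vol. 3, no. 4, pp. 864--878, 1963.

\bibitem{Karimi} H. Karimi, J. Nutini, and M. Schmidt, ``Linear convergence of gradient and proximal-gradient methods under the Polyak--\L{}ojasiewicz condition,'' \textit{Machine Learning and Knowledge Discovery in Databases}, pp. 795--811, 2016.

\bibitem{Friedlander} M. P. Friedlander and M. Schmidt, ``Hybrid deterministic-stochastic methods for data fitting,'' \textit{SIAM Journal on Scientific Computing}, vol. 34, no. 3, pp. A1380--A1405, 2012.

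\bibitem{Stopping} B. T. Polyak, I. A. Kuruzov, and F. S. Stonyakin, ``Stopping rules for gradient methods for non-convex problems with additive noise in gradient,'' arXiv:2205.07544, 2022.

\bibitem{Cortild} D. Cortild and L. Ketels, ``Exact worst-case rates for (proximal) gradient descent under a Polyak--\L{}ojasiewicz inequality,'' arXiv:2612.26582, 2026.

\bibitem{Nesterov} Y. Nesterov, \textit{Introductory Lectures on Convex Optimization: A Basic Course}. Kluwer, 2004.

\end{thebibliography}
\end{document}
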